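# On the First Two Moments of the Delaunay Tessellation Field Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract** For a stationary Poisson process of intensity $\lambda$ observed on all of $\mathbb{R}^d$, Van Lieshout showed that the Delaunay tessellation field estimator is unbiased with variance $c_d\lambda^2$, and expressed $c_d$ in terms of contiguous Voronoi cells. We give a short proof in which both moments are read off from a single identity for translation invariant weight functions. The proof needs neither expansions over Delaunay simplices nor second order Palm distributions. A separate argument shows that $c_d$ is finite in every dimension.

## 1 Introduction

Let $\Phi$ be a stationary Poisson process on $\mathbb{R}^d$, $d\ge 1$, with intensity $\lambda>0$, and write $|\cdot|$ for volume. A natural way to estimate $\lambda$ at a location $u$ is to let every point of $\Phi$ spread a unit mass over its surroundings and to record the total density that arrives at $u$. Uniform spreading over Voronoi cells gives the estimator of Ord (1978). Uniform spreading over the union of the Delaunay cells that meet at the point gives the Delaunay tessellation field estimator of Schaap and Van de Weygaert (2000), in the piecewise constant form studied by Van Lieshout (2009, 2012).

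The mean and variance of the latter estimator are given in Van Lieshout (2012, Theorem 1). The proof there, like that in the 2009 preprint, splits the second moment into a diagonal and an off-diagonal part. These two parts and the mean are each expanded as a sum over simplices with empty circumballs. The off-diagonal part requires the two-fold Palm distribution and is converted back into a sum over neighbours by the Nguyen–Zessin formula. For the Voronoi estimator there is a quicker route: Moradi et al. (2019) obtain both moments from the fact that the cell covering the origin is a volume weighted version of the typical cell. That argument uses a partition of space, whereas the regions over which the Delaunay estimator spreads its mass overlap.

Our proof does not expand the square. We write only one of its two factors as a sum over points and absorb the other into the weight. The second moment then becomes a first order quantity, and one identity yields both moments. This identity is not new. It is a form of the mass transport principle, or of the exchange formula of Neveu (1977); see Holroyd and Peres (2005) and Last and Thorisson (2009, Section 3). Its derivation takes one display, which we include, and the same translation step occurs inside each of Van Lieshout's three computations. The simplification comes from making this step once, before any geometry enters, and from the choice of weight.

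The paper is organised as follows. Section 2 defines the estimator and lists the properties of its weight function. In Section 3 we state the moment formulae, add a bound on the variance, and work out the case of the line. Section 4 comments on other stationary processes. The proofs are given in two appendices.

## 2 The Tessellation Based Estimator

Call a set $\varphi\subset\mathbb{R}^d$ *regular* if it is locally finite, its convex hull is $\mathbb{R}^d$, any $d+1$ of its points are affinely independent, and no $d+2$ of them lie on a sphere. For affinely independent $x_0,\dots,x_d$, let $D(x_0,\dots,x_d)$ be their convex hull and $b(x_0,\dots,x_d)$ their open circumball. If these points belong to $\varphi$ and the ball contains no point of $\varphi$, the simplex is a *Delaunay cell* of $\varphi$.

We take for granted the standard facts on which the definition of the estimator rests (Møller 1994; Schneider and Weil 2008, Section 10.2). The Delaunay cells of a regular set cover $\mathbb{R}^d$, their interiors are disjoint, and a bounded set meets only finitely many of them. Moreover, $\Phi$ is almost surely regular, also after a fixed point has been added.

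Apart from its vertices, a cell lies inside its open circumball. Hence the only points of $\varphi$ in a cell are its vertices. The *contiguous Voronoi cell* $W(x\mid\varphi)$ of $x\in\varphi$ is the union of the Delaunay cells that contain $x$. Its volume is positive and finite. We write $\mathcal N(x\mid\varphi)$ for the set of *Voronoi neighbours* of $x$. These are the $y\in\varphi\setminus\{x\}$ for which some location has both $x$ and $y$ among its nearest points of $\varphi$.

The estimator gives each $x\in\Phi$ the value $(d+1)/|W(x\mid\Phi)|$ and averages these values over the vertices of a cell. Thus, for $u$ in the interior of a Delaunay cell $D$,

$$\widehat{\lambda_D(u)}=\sum_{x\in\Phi\cap D}\frac{1}{|W(x\mid\Phi)|}. \tag{1}$$

As in the original theorem, the whole of $\Phi$ is used, so that there are no edge effects. For regular $\varphi$ and $x\in\varphi$, put

$$g(u;x,\varphi)=\frac{1\{u\in W(x\mid\varphi)\}}{|W(x\mid\varphi)|},\qquad L(u;\varphi)=\sum_{x\in\varphi}g(u;x,\varphi), \tag{2}$$

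and set $g=0$ in all other cases. These functions are jointly measurable, since they are built from countable sums over $(d+1)$-tuples of points of $\varphi$.

If $u$ is interior to a cell $D$, it lies in no other cell. So $u\in W(x\mid\Phi)$ exactly when $x\in D$, and Eq. 1 equals $L(u;\Phi)$. The cell boundaries have volume zero, so by stationarity they almost surely miss the origin. Therefore

$$\widehat{\lambda_D(0)}=L(0;\Phi)\quad\text{almost surely.}$$

For regular $\varphi$ and $x\in\varphi$, the weight $g(\cdot\,;x,\varphi)$ integrates to one. Since translations and dilations map empty balls to empty balls, we also have

$$g(au+z;\,ax+z,\,a\varphi+z)=a^{-d}g(u;x,\varphi),\qquad a>0,\ z\in\mathbb{R}^d. \tag{3}$$

## 3 Moments for the Poisson Process

Write $\Phi^0=\Phi\cup\{0\}$, abbreviate $W_y=W(y\mid\Phi^0)$ for $y\in\Phi^0$, and let $\mathbb{E}_1$ denote expectation when $\lambda=1$.

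**Theorem 1** (Van Lieshout 2012) *For a stationary Poisson process on $\mathbb{R}^d$ of intensity $\lambda>0$, the estimator $\widehat{\lambda_D(0)}$ has mean $\lambda$ and variance $c_d\lambda^2$, where*

$$c_d+1=\mathbb{E}_1\left[\frac{1}{|W_0|}\left\{1+\sum_{y\in\mathcal N(0\mid\Phi^0)}\frac{|W_0\cap W_y|}{|W_y|}\right\}\right]. \tag{4}$$

The proof is given in Appendix A. It also explains the shape of Eq. 4: the quantity under the expectation is the average of the estimator over $W_0$, computed after a point has been added at the origin.

Eq. 4 is an identity in $[0,\infty]$, and the published proof does not bound its right hand side. The following supplement, proved in Appendix B, does so. It is not used in the proof of Theorem 1.

**Proposition 1** *For every $d\ge1$, the constant in Eq. 4 satisfies $c_d+1\le 2^{d^2}$.*

As an example, take $d=1$ and $\lambda=1$. Let $A$ and $B$ be the gaps of $\Phi^0$ to the left and right of the origin, and let $C$ be the next gap to the right. These are independent standard exponential variables. By reflection symmetry, and since $\mathbb{E}[1/(A+B)]=1$, Eq. 4 gives

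$$c_1=2\,\mathbb{E}\left[\frac{B}{(A+B)(B+C)}\right]=2\int_0^\infty\!\!\int_0^\infty\frac{ds\,dt}{(1+s)(1+t)(1+s+t)^2},$$

where we used $1/r=\int_0^\infty e^{-sr}ds$ for each factor in the denominator. The substitution $p=s/(1+s)$, $q=t/(1+t)$ turns this into

$$2\int_0^1\!\!\int_0^1\frac{(1-p)(1-q)}{(1-pq)^2}\,dp\,dq=2\sum_{n\ge1}\frac{1}{n(n+1)^2}=2\left(2-\frac{\pi^2}{6}\right),$$

which is the value found by Van Lieshout (2009).

## 4 Discussion

Theorem 1 follows from the normalisation and equivariance of the weight function. Delaunay geometry is needed only to identify the nonzero terms of the final sum.

The Poisson assumption also plays a limited role: it provides the scaling in $\lambda$ and identifies the Palm version of $\Phi$ as $\Phi^0$. Suppose instead that $\Phi$ is any almost surely regular stationary simple point process with intensity $\lambda\in(0,\infty)$. Its Palm expectation $\mathbb{E}^0$ satisfies the refined Campbell formula

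$$\mathbb{E}\sum_{x\in\Phi}f(x,\Phi-x)=\lambda\int\mathbb{E}^0f(x,\Phi)\,dx$$

for measurable $f\ge0$ (Last and Thorisson 2009, Section 2). Taking $f(x,\varphi)=h(-x;0,\varphi)$ gives Eq. 6 below with right hand side $\lambda\,\mathbb{E}^0\int h(u;0,\Phi)\,du$. The two choices of $h$ made in Appendix A then show that the estimator is still unbiased. Its second moment, which may now be infinite, is $\lambda$ times the Palm expectation of the bracketed quantity in Eq. 4. No second order product density has to exist.

## Appendix A: Proof of Theorem 1

The only result on Poisson processes that we need is the Mecke formula (Last and Penrose 2018, Theorem 4.1): for measurable $f\ge0$,

$$\mathbb{E}\sum_{x\in\Phi}f(x,\Phi)=\lambda\int\mathbb{E}f(x,\Phi\cup\{x\})\,dx. \tag{5}$$

The process $\lambda^{1/d}\Phi$ is Poisson with unit intensity, and $L(0;\Phi)=\lambda L(0;\lambda^{1/d}\Phi)$ by Eq. 3. We may therefore assume that $\lambda=1$.

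Let $h(u;x,\varphi)\ge0$ be measurable and unchanged when its three arguments are translated by the same vector. Then

$$\begin{aligned}
\mathbb{E}\sum_{x\in\Phi}h(0;x,\Phi)&=\int\mathbb{E}\,h(0;x,\Phi\cup\{x\})\,dx\\
&=\int\mathbb{E}\,h(-x;0,(\Phi-x)\cup\{0\})\,dx=\mathbb{E}\int h(u;0,\Phi^0)\,du.
\end{aligned} \tag{6}$$

The first step is Eq. 5 and the second is the invariance of $h$. The third uses that $\Phi-x$ has the law of $\Phi$, followed by the substitution $u=-x$ and Tonelli's theorem.

Choose $h=g$, which is invariant by Eq. 3. Since $g$ integrates to one, Eq. 6 gives $\mathbb{E}L(0;\Phi)=1$.

Now choose $h(u;x,\varphi)=g(u;x,\varphi)L(u;\varphi)$, which is also invariant. The sum on the left of Eq. 6 is then $L(0;\Phi)^2$, so by Eq. 2,

$$\mathbb{E}\left[L(0;\Phi)^2\right]=\mathbb{E}\left[\frac1{|W_0|}\int_{W_0}L(u;\Phi^0)\,du\right]=\mathbb{E}\left[\frac{1}{|W_0|}\sum_{y\in\Phi^0}\frac{|W_0\cap W_y|}{|W_y|}\right].$$

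The term $y=0$ of the last sum equals one. Distinct Delaunay cells overlap in null sets, so a term with $y\ne0$ vanishes unless some cell has both $0$ and $y$ as vertices. In that case the circumcentre of the cell has $0$ and $y$ among its nearest points of $\Phi^0$, so $y\in\mathcal N(0\mid\Phi^0)$. The second moment is thus the right hand side of Eq. 4, and subtracting the squared mean completes the proof. ∎

## Appendix B: Proof of Proposition 1

Let $\lambda=1$. Almost surely the sum $L(0;\Phi)$ has $d+1$ nonzero terms. The Cauchy–Schwarz inequality and Eq. 6 with $h=g^2$ give

$$c_d+1\le(d+1)\,\mathbb{E}\sum_{x\in\Phi}g(0;x,\Phi)^2=(d+1)\,\mathbb{E}\frac1{|W_0|}.$$

Let $Z$ be the Delaunay cell of $\Phi$ that has the origin in its interior. We claim that $|W_0|\ge|Z|$, an observation familiar from the insertion algorithm of Bowyer (1981) and Watson (1981). Indeed, a cell of $\Phi^0$ that does not contain $0$ is also a cell of $\Phi$. It differs from $Z$ and therefore misses the interior of $Z$. As the cells of $\Phi^0$ cover $\mathbb{R}^d$, this interior is contained in $W_0$.

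Next, $1/|Z|$ is the sum of $1\{0\in D\}/|D|$ over the cells $D$ of $\Phi$. We use the multivariate form of Eq. 5 (Last and Penrose 2018, Theorem 4.4). It states that, for measurable $f\ge0$, the expected sum of $f(x_0,\dots,x_d,\Phi)$ over ordered tuples of distinct points of $\Phi$ is the integral of $\mathbb{E}f(x_0,\dots,x_d,\Phi\cup\{x_0,\dots,x_d\})$. Each cell corresponds to $(d+1)!$ tuples, and a ball $b$ is empty with probability $e^{-|b|}$. Hence

$$\begin{aligned}
(d+1)\,\mathbb{E}\frac1{|Z|}&=\frac1{d!}\int\frac{1\{0\in D(x_0,\dots,x_d)\}}{|D(x_0,\dots,x_d)|}\,e^{-|b(x_0,\dots,x_d)|}\,dx_0\cdots dx_d\\
&=\frac1{d!}\int e^{-|b(0,y_1,\dots,y_d)|}\,dy_1\cdots dy_d,
\end{aligned}$$

where we substituted $y_i=x_i-x_0$ and integrated out $x_0$.

If $|b(0,y_1,\dots,y_d)|\le s$, each $y_i$ lies within one diameter of the origin, and so in the centred ball of volume $2^ds$. The set of such $(y_1,\dots,y_d)$ therefore has measure at most $(2^ds)^d$. Writing $e^{-|b|}=\int_0^\infty 1\{|b|\le s\}\,e^{-s}ds$, we conclude that

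$$c_d+1\le\frac1{d!}\int_0^\infty(2^ds)^d\,e^{-s}\,ds=2^{d^2}.\qquad ∎$$
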